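\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}[theorem]{Example}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[A Short Proof of Ortner's Formula]{A Short Proof of Ortner's Formula for Stationary Distributions of Unichain Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take $n+1$ policies of a unichain MDP that differ only by a binary choice in each of $n$ states.
Ortner expressed the stationary distribution of any combination of these policies as a quotient formed from
their stationary distributions. We derive his formula in a few lines, using that the state-action frequencies
of all policies solve the same linear equations. We also determine when the denominator vanishes, and show that
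in this case the given distributions need not determine the others.
\end{abstract}
\maketitle

\section{Introduction}

\begin{definition}
A \emph{Markov decision process} (MDP) has a finite state set $S$, a finite action set $A$, and for each pair
$(s,a)\in S\times A$ a distribution $p_a(s,\cdot)$ of the next state. A \emph{policy} is a map $\pi:S\to A$.
It \emph{uses} the pairs $(s,\pi(s))$, and its transition matrix is $P_\pi=(p_{\pi(s)}(s,t))_{s,t\in S}$.
\end{definition}

Rewards and initial distributions will play no role. We keep the terminology of \cite{note}.

\begin{definition}
An MDP is \emph{unichain} if all the matrices $P_\pi$ are irreducible.
\end{definition}

We need one fact about Markov chains: an irreducible stochastic matrix $P$ has exactly one stationary
distribution $\mu$, and $\mu$ is strictly positive (see e.g.\ \cite{keme}). Hence for every real row vector $v$,
\begin{equation}\label{eq:unique}
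vP=v \quad\Longrightarrow\quad v=\Big(\sum_{s\in S}v(s)\Big)\,\mu ,
\end{equation}
since for large $r$ the invariant vector $v+r\mu$ is positive and so a multiple of $\mu$.

The formulas below are due to Ortner \cite{note}, who had treated small cases in \cite{comb}. He verifies them by
multiplying a sum over permutations by the transition matrix, substituting the $n+1$ stationarity equations,
regrouping by differences of transition probabilities, and cancelling the remaining terms in pairs. We work with
state-action frequencies instead. Stationarity is then preserved by all linear combinations, so that the
computation with transition probabilities disappears. What is left of the cancellation is that a determinant with
two equal columns is zero.

State-action frequencies and their balance equations are classical tools of the linear programming approach to MDPs
\cite{manne,derman,put}. Convex decompositions of such frequencies are studied in \cite{fr}. In \cite{mm}, conditions
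on a policy are translated into conditions on its frequencies, and the latter are expressed by determinants
involving the transition matrix. Ortner also has a later article \cite{orl} on linear dependence of stationary
distributions. We have not been able to consult its text, so our comparison is with \cite{note}, and we claim no
priority for the determinant notation or for the observation that the denominator can vanish.

\section{Main Theorem and Proof}

A \emph{combination} of given policies is a policy that uses only pairs used by at least one of them.

\begin{theorem}\label{thm:main}
Let $\pi_1,\dots,\pi_{n+1}$ be policies on a unichain MDP that agree outside the states $s_1,\dots,s_n$ and take
values in $\{0,1\}$ in these states. Let $\pi$ be a combination of them, with the actions named so that
$\pi(s_i)=1$ for all $i$. Denote the stationary distributions by $\mu_1,\dots,\mu_{n+1}$ and $\mu$.
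Let $\Gamma_k$ be the set of permutations $\gamma$ of $\{1,\dots,n+1\}$ with $\gamma(k)=n+1$ and
$\pi_j(s_{\gamma(j)})=0$ for all $j\neq k$, and put
\[
\nu(s):=\sum_{k=1}^{n+1}\sum_{\gamma\in\Gamma_k}\sgn(\gamma)\,\mu_k(s)\prod_{j\neq k}\mu_j(s_{\gamma(j)}),
\qquad D:=\sum_{s'\in S}\nu(s').
\]
Then $\nu=D\mu$. Thus $\mu_1,\dots,\mu_{n+1}$ determine $\mu$ by the formula
\[ \mu(s)=\nu(s)/D \]
whenever this quotient is defined.
\end{theorem}

This is the formula of \cite[Theorem 2.1]{note}, with the misprint $\mu_k(s)$ for $\mu_k(s')$ in the denominator
corrected. There the policies are taken to be pairwise distinct, and $D\neq0$ is tacitly assumed when $\nu$ is
normalized. The following example shows that distinctness does not imply $D\ne 0$, and that without the tacit
assumption even the claim that $\mu$ is determined is false.

\begin{exa}\label{exa}
Let $S=\{s_1,s_2,s_3\}$, $A=\{0,1\}$ and $0<\theta<\frac13$. Action $0$ moves to a uniformly chosen state, while
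action $1$ has transition matrix
\[
\begin{pmatrix}
1/3+\theta & 1/3-\theta & 1/3\\
1/3-\theta & 1/3+\theta & 1/3\\
1/6 & 1/6 & 2/3
\end{pmatrix}.
\]
Write each policy as the word of its three actions. For every $\theta$, the policies $000$ and $110$ have stationary
distribution $(\frac13,\frac13,\frac13)$, and the policies $001$ and $111$ have $(\frac14,\frac14,\frac12)$.
Their combination $100$, however, satisfies $\mu(s_1)=\frac13+\theta\mu(s_1)$, so that
$\mu(s_1)=1/(3-3\theta)$ depends on $\theta$.
\end{exa}

Our argument also gives the extension to randomized policies \cite[Theorem 2.3]{note}.

\begin{theorem}\label{thm:rand}
Let the $\pi_j$ and $\mu_j$ be as in Theorem \ref{thm:main}. Let $\pi$ agree with the $\pi_j$ outside
$s_1,\dots,s_n$, and let it choose the actions $0$ and $1$ in $s_i$ with probabilities $\lambda_i$ and $1-\lambda_i$,
where $\lambda_i\in[0,1]$. Put
\[
f(i,j):=\begin{cases}\lambda_i\,\mu_j(s_i)&\text{if }\pi_j(s_i)=1,\\
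(\lambda_i-1)\,\mu_j(s_i)&\text{if }\pi_j(s_i)=0,\end{cases}
\]
and, with $\gamma$ running over permutations of $\{1,\dots,n+1\}$,
\[
\nu(s):=\sum_{k=1}^{n+1}\ \sum_{\gamma:\,\gamma(k)=n+1}\sgn(\gamma)\,\mu_k(s)\prod_{j\neq k}f(\gamma(j),j),
\qquad D:=\sum_{s'\in S}\nu(s').
\]
Then the stationary distribution $\mu$ of $\pi$ satisfies $\nu=D\mu$.
\end{theorem}

Up to a common factor $(-1)^n$, Theorem \ref{thm:main} is the case where all $\lambda_i$ are zero.
We prove it directly, as the general case only requires a different matrix.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Call $x:S\times A\to\mathbb R$ \emph{balanced} if
\begin{equation}\label{eq:bal}
\sum_{a}x(t,a)=\sum_{s,a}x(s,a)\,p_a(s,t)\qquad\text{for all }t\in S.
\end{equation}
These equations are linear and mention no policy. If $x$ is supported on the pairs used by a policy $\sigma$,
they say precisely that the marginal $\sum_a x(\cdot,a)$ is invariant under $P_\sigma$. In particular, the
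\emph{state-action frequencies} $x_j$, given by $x_j(s,a):=\mu_j(s)$ for $a=\pi_j(s)$ and $x_j(s,a):=0$ otherwise,
are balanced.

Let $F$ be the $(n+1)\times n$ matrix with entries $F_{ji}:=x_j(s_i,0)$. Append a variable column $v$ and write
$\det(F\,|\,v)=\sum_j c_jv_j$. Then
\[ x:=\sum_j c_jx_j \]
is balanced. The only pairs that a $\pi_j$ can use and $\pi$ does not are the $(s_i,0)$, and
$x(s_i,0)=\sum_jc_jF_{ji}=0$, this being a determinant with two equal columns. So $x$ is supported on the pairs
used by $\pi$, and its marginal $\sum_jc_j\mu_j$ is invariant under $P_\pi$.

This marginal is $\nu$. Indeed, its value at $s$ is $\det\big(F\,|\,(\mu_j(s))_j\big)$, and in the Leibniz expansion
the nonzero terms with $\gamma(k)=n+1$ are those with $\gamma\in\Gamma_k$. Now \eqref{eq:unique} gives $\nu=D\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rand}]
Form $x$ as above from the matrix
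\[ F_{ji}:=f(i,j)=\lambda_i\mu_j(s_i)-x_j(s_i,0). \]
Again $x$ is balanced and has marginal $\nu$. The equation $\sum_jc_jF_{ji}=0$ now reads
$x(s_i,0)=\lambda_i\nu(s_i)$, which leaves $x(s_i,1)=(1-\lambda_i)\nu(s_i)$. Hence \eqref{eq:bal} says that $\nu$ is
invariant under the transition matrix of $\pi$. That matrix is irreducible, being entrywise at least
$\frac12P_\sigma$ if $\sigma$ picks in each state a most likely action of $\pi$. So \eqref{eq:unique} applies.
\end{proof}

Both theorems are now proved. As a supplement, we describe the degenerate case met in Example \ref{exa}.

\begin{proposition}\label{prop}
\textup{(i)} In either theorem, $D\neq0$ if and only if $x_1,\dots,x_{n+1}$ are linearly independent.
In particular, this condition does not depend on $\pi$.

\textup{(ii)} Suppose that $|S|\geq2$, that all transition probabilities are positive, and that in each $s_i$ both
actions occur among the $\pi_j$. If $D=0$, there is another unichain MDP on $S$ and $A$ in which every $\pi_j$ keeps
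its stationary distribution but some combination of the $\pi_j$ does not.
\end{proposition}

\begin{proof}
(i) We have $D=\sum_jc_j=\det(F\,|\,\mathbf 1)$, where $\mathbf 1$ is the column of ones. So $D=0$ if and only if
some row vector $b\neq0$ satisfies $bF=0$ and $\sum_jb_j=0$. Both equations follow from $\sum_jb_jx_j=0$, because the
$j$th row of $(F\,|\,\mathbf 1)$ is the image of $x_j$ under a fixed linear map. Conversely, assume both equations.
As in the proofs above, $bF=0$ implies that $\sum_jb_jx_j$ is obtained from its marginal by multiplying with the
action probabilities of $\pi$, and that this marginal is $(\sum_jb_j)\mu=0$. Hence $\sum_jb_jx_j=0$.

(ii) The $n+1$ combinations $00\dots0$, $10\dots0$, $110\dots0$, \dots, $11\dots1$ have linearly independent
frequencies, since each uses a pair that no earlier one uses. By (i), one of these frequencies, say $y$, lies outside
the span of the $x_j$. Choose $h:S\times A\to\mathbb R$ orthogonal to all $x_j$ but not to $y$, and fix states
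$t\neq t'$. For all $(s,a)$, add $\varepsilon h(s,a)$ to $p_a(s,t)$ and subtract it from $p_a(s,t')$.
For small $\varepsilon>0$ this gives an MDP with positive transition probabilities in which all $x_j$ are still
balanced, while $y$ is not.
\end{proof}

By (i), the denominator is nonzero whenever the policies can be ordered so that each uses a pair that no earlier one
uses. This covers the family $000$, $010$, $110$, $101$ of \cite[Example 2.2]{note}.

\end{document}
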